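# Shuffle and Bet! Spectrum-Free Streaming of Determinantal Point Processes in Random Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Maximum Induced Cardinality (MIC) objective scores a slate of $k$ recommendations by the expected number of clicks from a user modeled by a Determinantal Point Process (DPP). The objective is not submodular, and the streaming guarantees of Liu et al. [17] decay as the eigenvalues of the kernel grow. We ask whether this dependence is still needed when the stream arrives in random order.

We show that it is not. One pass and $\tilde O(k)$ memory give an approximation ratio approaching $1/2$ for large $k$, for every kernel and every sum of MIC objectives. The final selection step is exponential in $k$, and a polynomial-time version achieves $1/3$. The same bounds hold over sliding windows. A constant ratio is possible even when every decision is irrevocable. For sums, the constant $1/2$ is optimal: with $m$ kernels, beating $\frac12+\frac1{2m}$ by a fixed margin requires memory linear in the length of the stream.

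**CCS CONCEPTS:** Theory of computation → Streaming models; Online algorithms.

**KEYWORDS:** determinantal point process, maximum induced cardinality, random order, secretary problem

## 1 INTRODUCTION

A recommender usually has room for a few items, drawn from a candidate pool too large to store. Similar items compete for the same click, so a slate must be judged as a whole.

*Induced cardinality.* DPPs are a standard model of this competition [15]. Gillenwater et al. [13] proposed choosing the slate that maximizes the expected number of clicks under a DPP. When one slate serves several users, or a mixture of DPPs [12], the objective becomes a sum of such terms.

*Need for spectrum-free guarantees.* Liu et al. [17] gave the first streaming algorithms for MIC, InsertOnly and Mantis. They work in any arrival order, with ratio essentially $\alpha/(1+\alpha)$, where
$$\alpha=\frac{1+\lambda_{k,O}}{(1+\lambda_{1,G})(1+\lambda_{1,O\cup G})}.$$
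Here $O$ is the optimum, $G$ is the output, and $\lambda_{i,S}$ is the $i$-th largest eigenvalue of the kernel on $S$. The bound is weakest when items are very relevant or very similar, which is when diversity matters most.

Random arrival order is known to help with submodular objectives, both in streaming [2, 7, 16] and in secretary problems [1, 3, 14]. The closest result beyond submodularity is due to Elenberg et al. [11]. Their ratio vanishes with the submodularity ratio, which for MIC can be arbitrarily small. In fact, every fixed threshold on marginal gains can have ratio $O(1/k)$ in random order (Remark 4.1).

*Our contributions.* We judge an item by its share of the clicks, rather than by its marginal gain. Each item repeatedly bets that its share will be above average, and we store the items that become rich.

- **StreamBet** achieves ratio $\frac12-O(\varepsilon+1/k)$ in one random-order pass, with no assumption on the kernels. With polynomial-time final selection, the ratio is $\frac13-O(\varepsilon+1/k)$.
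- Over randomly ordered sliding windows of length $n$, the same ratios need $\tilde O(k)$ memory, compared with $\tilde O(\sqrt n k)$ for Mantis.
- **CommitBet** achieves a constant ratio while, like InsertOnly, never revoking a decision.
- For sums of MIC objectives, no algorithm with sublinear memory achieves a constant above $1/2$, whatever its running time.

| Algorithm | Order | Ratio | Memory | Type |
|---|---|---|---|---|
| InsertOnly [17] | any | $\alpha/(1+\alpha)$ | $\tilde O(k)$ | insertion-only |
| Mantis [17] | any | $\alpha/(1+\alpha)$ | $\tilde O(\sqrt nk)$ | sliding window |
| StreamBet | random | $1/2$ ($1/3$ in polynomial time) | $\tilde O(k)$ | both |
| CommitBet | random | $1/14$ | $\tilde O(k)$ | irrevocable |

**Table 1:** Summary of guarantees. Our ratios are limits for large $k$ and small $\varepsilon$.

Several ingredients are borrowed. The factor-two accounting follows Vetta's utility games [19] and their no-regret extension [4]. Reweighting to isolate a few important items goes back to Clarkson [10]. Our payoffs are conformal e-values in the sense of Vovk [20], and our marking rule is that of FilterBoost [5]. CommitBet adds bagging [6] to the acceptance test of Kesselheim and Tönnis [14]. The lower bound uses set disjointness as McGregor and Vu [18] do for coverage, with the random allocation idea of [8].

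## 2 BACKGROUND

*The objective.* Let $N$ be a set of $n\ge2$ items and $L$ a positive semi-definite kernel on $N$. Shown a slate $S$, the user clicks the subset $E\subseteq S$ with probability $\det(L_E)/\det(I+L_S)$. The induced cardinality is
$$f_L(S)=\mathbb E|E|=\operatorname{Tr}\left(I-(I+L_S)^{-1}\right).$$
We maximize $F=f_{L^1}+\dots+f_{L^m}$ over sets of size at most $k$. The problem of [13, 17] is the case $m=1$. We write $O$ for an optimal set and $\mathrm{OPT}=F(O)$.

*Click shares.* For $e\notin S$, let $c(e|S)$ be the probability that $e$ is clicked when $S+e$ is shown, summed over the kernels. For $e\in S$, set $c(e|S)=0$. Our approximation guarantees use only the following facts (proof in the appendix). Monotonicity and fractional subadditivity of $F$ were shown in [13].

**Lemma 2.1.**

(a) *$F(S)=\sum_{e\in S}c(e|S-e)$. As $S$ grows, $F(S)$ does not decrease and $c(e|S)$ does not increase.*

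(b) *$F(Z)\le F(S)+\sum_{e\in Z}c(e|S)$ for all $S,Z$.*

(c) *$F(Y)\ge\sum_{e\in Y}c(e|Z-e)$ for $Y\subseteq Z$. Hence $F$ is subadditive, and a random subset of $Z$ that contains each element with probability at least $p$ has expected value at least $pF(Z)$.*

*Notation.* We write $S+e$ and $S-e$ for insertion and deletion, and $y_+=\max(y,0)$. Fix $0<\varepsilon\le1/10$ and put
$$T=\lceil2\varepsilon^{-2}\ln n\rceil,\qquad \eta=\varepsilon+\frac1{k+1},\qquad \kappa=\frac k{k+1}-3\varepsilon .$$

*Stream and memory model.* The items are chosen adversarially and arrive in uniformly random order. The algorithm knows $n$. Ratios are in expectation over the order and the algorithm's coins. As in [17], memory is counted in stored items, and an oracle supplies kernel entries between stored items. The lower bound counts bits and allows arbitrary encodings.

## 3 A SIMPLE BETTING ALGORITHM

In this section we introduce the betting scheme and use it offline. Define the *payoff* of $e$ against a slate $S$ by
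$$b(e|S)=\frac{(k+1)\,c(e|S)}{F(S+e)},$$
with $0/0=0$. By Lemma 2.1(a), every set $W$ satisfies
$$\sum_{e\in W}b(e|W-e)\le k+1.\tag{1}$$
Thus a random member of a $(k+1)$-set has expected payoff at most 1 against the other members.

Given slates $S_1,\dots,S_T$, the *wealth* of $e$ after $t$ rounds is
$$x_t(e)=\frac1n\prod_{i=1}^t\bigl(1-\varepsilon+\varepsilon\, b(e|S_i)\bigr).$$
Call $e$ *rich* if $x_T(e)\ge n$, and *poor* otherwise. Wealth can be computed on demand from the slates.

**Algorithm 1** OfflineBet$(P)$, for $P\subseteq N$

1. For $t=1,\dots,T$, let $S_t$ be the set formed by $k$ independent draws from $P$, with probabilities proportional to $x_{t-1}$.
2. If some item of $P$ is rich, start again.
3. Return the slate $G=S_t$ of largest value.

**Theorem 3.1.** *OfflineBet runs in expected polynomial time. Its output satisfies $\kappa F(Z)\le(1+|Z|/k)\,F(G)$ for every $Z\subseteq P$.*

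The proof needs the following deterministic lemma, which limits what can be lost by discarding poor items (proof in the appendix).

**Lemma 3.2.** *Let $S_1,\dots,S_T$ be any slates. Let $Z$ be the disjoint union of $H$ and $D$, where every item of $D$ is poor. For every $a>0$,*
$$\frac1T\sum_{t=1}^T\frac{a\,\bigl(F(Z)-F(S_t\cup H)\bigr)_+}{\max(a,F(S_t))}\le(1+2\varepsilon)\left(\frac{|D|}{k}a+\eta F(Z)\right).\tag{2}$$
*In particular,*
$$\kappa F(Z)\le\max_tF(S_t\cup H)+\frac{|D|}{k}\max_tF(S_t).\tag{3}$$

*Proof of Theorem 3.1.* The guarantee is (3) with $H=\emptyset$.

For the running time, let $e_1,\dots,e_k$ be the draws of one round, and let $e_{k+1}$ be one more independent draw. Let $W$ be the set of all $k+1$ draws. The payoff of $e_i$ against the other draws is zero if $e_i$ is repeated, and is $b(e_i|W-e_i)$ otherwise. By (1) and symmetry, $\mathbb E\,b(e_{k+1}|S_t)\le1$.

Hence the total wealth of $P$ does not increase in expectation. It starts at $|P|/n\le1$. By Markov's inequality, each attempt fails with probability at most $1/n$. □

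## 4 STREAMING ALGORITHMS IN RANDOM ORDER

A stream does not let us sample in proportion to wealth, because a wealthy item may not have arrived yet. Some items may therefore become rich. We show that there are few enough of them to store.

### 4.1 Insertion-Only Streams

We use at most an $\varepsilon$ fraction of the stream to build the slates, and call this part the *prefix*. Put
$$h=\left\lfloor\frac{\varepsilon n}T\right\rfloor,\qquad K=\left\lceil\frac{1+kT^2}{\varepsilon\ln n}\right\rceil .$$

**Algorithm 2** StreamBet$(N)$

1. For $t=1,\dots,T$, read the next $h$ items. Mark each item $e$ independently with probability $x_{t-1}(e)/(1+x_{t-1}(e))$. Let $S_t$ be the first $k$ marked items of this block, or all of them if there are fewer.
2. From the rest of the stream, store the rich items, up to a limit of $K$.
3. Let $P$ consist of these items and $S_1\cup\dots\cup S_T$.
4. *Exact finish:* return the best subset of $P$ of size at most $k$. *Fast finish:* return the best of $S_1,\dots,S_T$ and a fresh run of OfflineBet$(P)$.

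**Theorem 4.1.** *StreamBet stores $O(\varepsilon^{-5}k\log n)$ items. Its approximation ratio is at least $(1-2\varepsilon)\kappa/2$ with the exact finish, and at least $(1-2\varepsilon)\kappa^2/3$ with the fast finish.*

The exact finish examines $(\varepsilon^{-1}\log n)^{O(k)}$ sets. Neither version needs an estimate of OPT.

**Remark 4.1.** *Random order does not rescue thresholds on marginal gains.* Let $k\ge2$ and let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Take the Gram kernel of:

- $k$ special vectors $M\mathbf e_0+\mathbf e_i$, with $M$ large;
- very many copies of $k\mathbf e_0$;
- very many further orthogonal vectors, each of value $1/k$.

The special vectors have value at least $k/2$. With high probability, a copy and $k$ of the orthogonal vectors arrive before all of them.

A threshold of at most $1/k$ then fills the slate with value at most 2. A threshold in $(1/k,\,k^2/(1+k^2)]$ accepts one copy and nothing else, since the gain of a special vector then tends to $1/(1+k^2)$ as $M\to\infty$. A larger threshold accepts at most one item, since the gain of a second special vector tends to $1/2$. In every case the ratio is at most $4/k$.

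The main step towards Theorem 4.1 is the following count.

**Lemma 4.2.** *The expected number of rich items after the prefix is at most $(1+kT^2)/\ln n$.*

*Proof.* Let $U_t$ be the set of items unread after block $t$, and let
$$\Psi_t=\sum_{e\in U_t}\ln(1+x_t(e)).$$
Then $\Psi_0\le1$. Condition on the first $t-1$ rounds, and let $y(e)$ be the marking probability in round $t$. By concavity of the logarithm,
$$\Psi_t-\Psi_{t-1}\le\varepsilon\sum_{e\in U_t}y(e)\bigl(b(e|S_t)-1\bigr).$$

Let $e^*$ be the item just after block $t$. For the analysis only, mark it with probability $y(e^*)$. Given the block and its marks, $e^*$ is uniform in $U_t$. So the right side has expectation $\varepsilon|U_t|\,\mathbb E\xi$, where
$$\xi=\mathbf 1[e^*\text{ is marked}]\,\bigl(b(e^*|S_t)-1\bigr).$$

Now condition on the unordered set of these $h+1$ items, and on its marked subset $W$. Their order is still uniform. There are two cases.

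- Suppose $|W|>k$. Given that $e^*$ is marked, it is a uniform member of the $(k+1)$-set $S_t+e^*$. By (1), $\mathbb E\xi\le0$.
- Suppose $|W|\le k$. Then $S_t=W-e^*$ whenever $e^*$ is marked. By (1),
$$\mathbb E\xi=\frac1{h+1}\sum_{e\in W}\bigl(b(e|W-e)-1\bigr)\le\frac k{h+1}.$$

Each round therefore adds at most $\varepsilon nk/(h+1)\le kT$ in expectation, and $\mathbb E\Psi_T\le1+kT^2$. Each rich item of $U_T$ contributes at least $\ln n$ to $\Psi_T$. □

*Proof of Theorem 4.1.* The algorithm stores at most $kT+K$ items.

Let $Z$ be the part of $O$ that arrives after the prefix. By Lemma 2.1(c), $\mathbb EF(Z)\ge(1-\varepsilon)\mathrm{OPT}$. Let $\mathcal G$ be the event that at most $K$ rich items follow the prefix. Lemma 4.2 and Markov's inequality give $\Pr(\mathcal G)\ge1-\varepsilon$. Since $F(Z)\le\mathrm{OPT}$,
$$\mathbb E[F(Z)\mathbf 1_{\mathcal G}]\ge(1-2\varepsilon)\mathrm{OPT}.\tag{4}$$

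Assume $\mathcal G$, and split $Z$ into its rich items $H$ and its poor items $D$. Then $H\subseteq P$ and $|H|+|D|\le k$. With either finish, the output $G$ satisfies $F(G)\ge\max_tF(S_t)$.

For the exact finish, note that $S_t\cup H\subseteq P$ has at most $k+|H|$ elements. Applying Lemma 2.1(c) to a uniform subset of size $\min(k,|S_t\cup H|)$ gives $F(S_t\cup H)\le(1+|H|/k)F(G)$. By (3),
$$\kappa F(Z)\le\left(1+\frac{|H|}k+\frac{|D|}k\right)F(G)\le2F(G).$$

For the fast finish, Theorem 3.1 gives $\kappa F(S_t\cup H)\le(2+|H|/k)F(G)$. Multiplying (3) by $\kappa\le1$ then gives $\kappa^2F(Z)\le3F(G)$. Both claims follow from (4). □

### 4.2 Sliding Window Streams

Now the stream is unbounded, and we compete with the best slate among the last $n$ items. We assume that the order within each window is uniform given its contents. This holds for shuffled streams and for i.i.d. arrivals from an unknown distribution.

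**Theorem 4.3.** *With $O(\varepsilon^{-6}k\log n)$ stored items, one can achieve ratio $(1-3\varepsilon)\kappa/2$ on each window, or $(1-3\varepsilon)\kappa^2/3$ in expected polynomial time.*

*Proof.* Start a copy of StreamBet every $\lceil\varepsilon n\rceil$ arrivals. Delete a copy when the first item it read leaves the window. There are $O(1/\varepsilon)$ live copies. Answer a query by applying the finish to the oldest one.

That copy has read only items of the window, in uniform order, and has missed fewer than $\varepsilon n$ of them. Lemma 4.2 still applies, because its proof needs only that the input is longer than the prefix and has length at most $n$. Each item of the window's optimum follows that copy's prefix with probability at least $1-2\varepsilon$. So (4) holds with $1-3\varepsilon$, and the rest of the proof is unchanged. □

### 4.3 Irrevocable Decisions

Here each item must be accepted or rejected on arrival. A natural test, used in [14], accepts an item if an offline algorithm would select it alongside earlier items. For MIC, the difficulty is to show that the accepted items do not take each other's clicks. We handle this by testing each item against its own random subsample.

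Let $k\ge2$, and let $\mathcal A$ denote a fresh run of OfflineBet with $k'=\lfloor k/2\rfloor$ in place of $k$. A *random half* of a set keeps each element independently with probability $1/2$.

**Algorithm 3** CommitBet$(N)$

1. With probability $1/7$, choose $t$ uniformly from $\{1,\dots,T\}$, run line 1 of StreamBet, accept the items of $S_t$ as they arrive, and stop.
2. Otherwise, run line 1 of StreamBet without accepting anything.
3. Draw $\nu\sim\mathrm{Bin}(n-Th,1/2)$. Store the set $R$ of rich items among the next $\nu$ arrivals, stopping if $|R|>K$.
4. For each later rich item $e$, draw a fresh random half $B$ of $R$. Accept $e$ if $e\in\mathcal A(B+e)$ and fewer than $k$ items have been accepted.

**Theorem 4.4.** *CommitBet runs in expected polynomial time, stores $O(\varepsilon^{-5}k\log n)$ items, and has approximation ratio $\frac1{14}-O(\sqrt\eta)$.*

For bounded $k$, the classical secretary rule on singleton values has ratio $\Omega(1/k)$. So an absolute constant is achievable for every $k$. We use the following lemma (proof in the appendix).

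**Lemma 4.5.** *Condition on line 2, and suppose that the set $C$ of rich items after the prefix has size at most $K$. For every $H\subseteq C$ with $|H|\le k$, the accepted set $G$ satisfies $\mathbb EF(G)\ge F(H)/12-O(\sqrt\eta)\mathrm{OPT}$.*

*Proof of Theorem 4.4.* The resource bounds follow from the description and Theorem 3.1. Define $Z,H,D$ and $\mathcal G$ as in Theorem 4.1.

Suppose $F(D)>0$, and put $u_t=F(S_t)/F(D)$. Apply (2) to the set $D$ alone, with $a=\sqrt\eta\,F(D)$. This gives
$$\frac1T\sum_t\frac{1-u_t}{u_t+\sqrt\eta}\le(1+2\varepsilon)(1+\sqrt\eta).$$
The summand is convex in $u_t$. By Jensen's inequality, the mean of the $u_t$ is at least $\frac12-O(\sqrt\eta)$. So a uniformly chosen slate has expected value at least $(\frac12-O(\sqrt\eta))F(D)$. This is also true when $F(D)=0$.

The slates have the same distribution in both branches. On $\mathcal G$, Lemma 4.5 and subadditivity therefore give a conditional expected value of at least
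$$\frac17\cdot\frac{F(D)}2+\frac67\cdot\frac{F(H)}{12}-O(\sqrt\eta)\mathrm{OPT}\ \ge\ \frac{F(Z)}{14}-O(\sqrt\eta)\mathrm{OPT}.$$
Now apply (4). □

## 5 FAST PAYOFF UPDATES

As with the incremental factorization in [17], an arriving item can be scored in quadratic time. For one kernel and one slate $S$, maintain $Q=(I+L_S)^{-1}$. For $e\notin S$, put $z=QL_{S,e}$ and $\delta=1+L_{e,e}-L_{S,e}^Tz$. Block inversion gives
$$(I+L_{S+e})^{-1}=\begin{bmatrix}Q+zz^T/\delta&-z/\delta\\-z^T/\delta&1/\delta\end{bmatrix}.$$
So $e$ is clicked with probability $1-1/\delta$, and
$$f_L(S+e)=f_L(S)+1-\frac{1+\|z\|^2}{\delta}.$$
The same formula updates $Q$ when $e$ joins the slate. Summing over kernels and slates, StreamBet uses $O(mk^2T)$ arithmetic operations per arrival. For one kernel this is $\tilde O(k^2)$, matching InsertOnly.

## 6 A MATCHING LOWER BOUND

In this section we show that the constant $1/2$ in Theorem 4.1 cannot be improved for sums.

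**Theorem 6.1.** *Fix $m\ge2$ and $0<\gamma\le1/4$. Fix $k=mr$ for an integer $r\ge\max(m,4/\gamma)$. Suppose an algorithm makes $p$ passes over a randomly ordered stream, and has ratio $\frac12+\frac1{2m}+\gamma$ for all sums of $m$ MIC objectives. Then it uses $\Omega(n/p)$ bits of memory for infinitely many $n$. This holds even for Gram kernels of $k$-dimensional vectors with $O(\log n)$-bit integer entries.*

The implied constants depend on $k$ and $\gamma$. The hard instances come from the following lemma (proof in the appendix).

**Lemma 6.2.** *Let $k=mr$ with $r\ge m\ge2$, and let $q\ge k$. Consider items $(j,\ell)$, with family $j\in\{1,\dots,q\}$ and label $\ell\in\{0,\dots,k-1\}$. There are $m$ Gram kernels of $k$-dimensional integer vectors, with $O_k(\log q)$-bit entries, such that:*

(i) *every complete family has value at least $(1-1/r)\,mk$;*

(ii) *every set of at most $k$ items from distinct families has value at most $\left(\frac12+\frac1{2m}+\frac1k\right)mk$.*

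We also need the communication bound for set disjointness.

**Theorem 6.3** (Chakrabarti, Khot and Sun [9]). *Suppose $g$ players hold sets $X_1,\dots,X_g\subseteq\{1,\dots,d\}$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. A randomized blackboard protocol that distinguishes the cases with error at most $1/3$ needs $\Omega(d/(g\log g))$ bits.*

*Proof of Theorem 6.1.* Put $g=\lceil2k^2/\gamma\rceil$, $n=gd$ and $q=(g+1)d$. Define a random stream $\mathcal D$ as follows. Take one uniformly random complete family. Add $n-k$ items from distinct, uniformly random other families, with independent uniform labels. Order everything uniformly.

No slate has value above $mk$. By Lemma 6.2, the output on $\mathcal D$ contains two items of one family with probability at least $\gamma-1/r-1/k\ge\gamma/2$.

Cut the stream into $g$ segments of length $d$. Let $\mathcal E$ be the event that the $k$ items of the complete family lie in different segments. It fails with probability at most $k^2/(2g)\le\gamma/4$. So, given $\mathcal E$, the output contains two items of one family with probability at least $\gamma/4$.

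The players now build a stream using public coins. They choose a random assignment of distinct families to the $q$ symbols $j$ and $(j,i)$, for $j\le d$ and $i\le g$. For each $j$, they also choose a random bijection $\pi_j$ from the players to $\{0,\dots,g-1\}$. Player $i$ creates one item for each $j$:

- If $j\in X_i$ and $\pi_j(i)<k$, the item has the family of symbol $j$ and label $\pi_j(i)$.
- Otherwise it has the family of symbol $(j,i)$ and a uniform label.

Player $i$ shuffles these items to form segment $i$.

If the sets are disjoint, no family repeats. If they intersect, the common element produces a complete family, placed uniformly in distinct segments. All other items have distinct random families and uniform labels. The stream is therefore distributed as $\mathcal D$ conditioned on $\mathcal E$.

The players simulate the algorithm by writing its memory on the blackboard after each segment. They report an intersection if the output repeats a family. After $O(1/\gamma)$ repetitions the error is at most $1/3$. An algorithm with $s$ bits of memory thus gives a protocol with $O(pgs/\gamma)$ bits, and Theorem 6.3 gives $s=\Omega(n/p)$. □

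## 7 CONCLUSION

In random order, streaming MIC needs no assumption on the spectrum. Memory $\tilde O(k)$ suffices for insertion-only streams, sliding windows and irrevocable decisions. For sums of MIC objectives, the optimal one-pass ratio tends to $1/2$.

Two gaps remain. Our lower bound uses several kernels, so the best constant for a single kernel may exceed $1/2$. We also do not know whether a polynomial-time finish can reach $1/2$.

## A APPENDIX

**Proof of Lemma 2.1.** It suffices to prove (a) for one kernel. The identity is linearity of expectation. Write $L$ as the Gram matrix of vectors $v_e$, and put $A_S=I+\sum_{e\in S}v_ev_e^T$. Then $f_L(S)=\operatorname{Tr}(I-A_S^{-1})$. For $e\notin S$,
$$c(e|S)=1-\frac{\det(I+L_S)}{\det(I+L_{S+e})}=1-\frac1{1+v_e^TA_S^{-1}v_e}.$$
As $S$ grows, $A_S^{-1}$ decreases in the semi-definite order. This gives both monotonicity claims.

For (b), let $W=S\cup Z$. By (a),
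$$F(Z)\le F(W)=\sum_{e\in W}c(e|W-e)\le\sum_{e\in S}c(e|S-e)+\sum_{e\in Z\setminus S}c(e|S).$$
For (c), use $c(e|Y-e)\ge c(e|Z-e)$ in the identity of (a). □

**Proof of Lemma 3.2.** Put $w_e=c(e|Z-e)$, so that $\sum_{e\in Z}w_e=F(Z)$. For $e\in D$, put $z_{t,e}=\min(w_e,c(e|S_t))$.

Let $D_t=\{e\in D:c(e|S_t)<w_e\}$. By Lemma 2.1,
$$\sum_{e\in H\cup D_t}w_e\le F(H\cup D_t)\le F(S_t\cup H)+\sum_{e\in D_t}c(e|S_t).$$
Adding $\sum_{e\in D\setminus D_t}w_e$ to both sides, and using $z_{t,e}\ge0$, we get
$$\bigl(F(Z)-F(S_t\cup H)\bigr)_+\le\sum_{e\in D}z_{t,e}.\tag{5}$$

Fix $e\in D$ and write $b_t=b(e|S_t)$. Since $e$ is poor,
$$\sum_t\ln(1-\varepsilon+\varepsilon b_t)<2\ln n\le\varepsilon^2T.$$
We have $1-\varepsilon+\varepsilon b_t\ge(1-\varepsilon)(1+\varepsilon b_t)$ and $-\ln(1-\varepsilon)\le\varepsilon+\varepsilon^2$. Hence
$$\frac1T\sum_t\ln(1+\varepsilon b_t)\le\varepsilon(1+2\varepsilon).\tag{6}$$

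Suppose $z=z_{t,e}>0$. Lemma 2.1(b) gives $F(S_t+e)\le F(S_t)+c(e|S_t)$, so $b_t\ge(k+1)z/(F(S_t)+z)$. Using $\ln(1+y)\ge y/(1+y)$ and $z\le w_e$,
$$\ln(1+\varepsilon b_t)\ge\frac{\varepsilon z}{F(S_t)/(k+1)+\eta z}\ge\frac a{\max(a,F(S_t))}\cdot\frac{\varepsilon z}{a/k+\eta w_e}.$$
The inequality between the outer terms also holds when $z=0$. Together with (6), it gives
$$\frac1T\sum_t\frac{a\,z_{t,e}}{\max(a,F(S_t))}\le(1+2\varepsilon)\left(\frac ak+\eta w_e\right).$$
Summing over $e\in D$ and applying (5) proves (2).

For (3), let $a$ decrease to $\max_tF(S_t)$, divide by $1+2\varepsilon$, and use $(1+2\varepsilon)^{-1}-\eta\ge\kappa$. □

**Proof of Lemma 4.5.** The binomial cut makes $R$ a random half of $C$, and the remaining items arrive in uniform order. For $e\in C$, let
$$p_e(R)=\Pr\bigl(e\in\mathcal A(B+e)\bigr),\qquad B\text{ a random half of }R-e.$$
This does not depend on whether $e\in R$.

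Let $V$ be the set that line 4 would accept without the limit $k$. Given $R$, it contains each $e\in C\setminus R$ independently with probability $p_e(R)$. For comparison, let $S=\mathcal A(B_0)$, where $B_0$ is another random half of $R$. Given $R$, the set $S$ is independent of $V$ and contains each $e\in R$ with probability $p_e(R)/2$.

*Step 1: $S$ is good.* The set $Y=H\cap B_0$ contains each item of $H$ independently with probability $1/4$. So $\mathbb EF(Y)\ge F(H)/4$ and $\mathbb E(|Y|-k/4)_+=O(\sqrt k)$. Theorem 3.1 gives
$$(1-O(\eta))F(Y)\le(1+|Y|/k')F(S).$$
Taking expectations and using $F(S)\le\mathrm{OPT}$, we get $\mathbb EF(S)\ge F(H)/6-O(\sqrt\eta)\mathrm{OPT}$.

*Step 2: $V$ is at least half as good.* Let $V'$ be a random half of $V$. Fix $e$ and $R_0\subseteq C-e$, and compare the equally likely events $R=R_0+e$ and $R=R_0$.

A random half of $R_0+e$ omits $e$ with probability $1/2$. So for every $e'\in C\setminus(R_0+e)$,
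$$p_{e'}(R_0+e)\ge p_{e'}(R_0)/2.$$
Hence $V$ under the first event can be coupled to contain $V'-e$ under the second.

Under the first event, $e\in S$ has probability $p_e(R_0)/2$, independently of $V$. Under the second, $e\in V'$ has the same probability, independently of $V'-e$. Since $c(e|\cdot)$ is non-increasing, averaging over $R_0$ gives
$$\mathbb E\bigl[\mathbf 1[e\in S]\,c(e|V)\bigr]\le\mathbb E\bigl[\mathbf 1[e\in V']\,c(e|V'-e)\bigr].$$
Summing over $e$ and using Lemma 2.1,
$$\mathbb EF(S)\le\mathbb EF(V)+\mathbb EF(V')\le2\,\mathbb EF(V).$$

*Step 3: the limit $k$ costs little.* Let $\sigma_e=1$ if $e\in R$ and $\sigma_e=-1$ otherwise. Put $X=\sum_{e\in C}\sigma_ep_e(R)$. We first bound $\mathbb EX^2$.

For fixed $B\subseteq C-e$, let $\phi_e(B)=\Pr(e\in\mathcal A(B+e))$. Unconditionally, $B$ contains each item independently with probability $1/4$. Under this measure, the products of the variables $\chi_i=(4\cdot\mathbf 1[i\in B]-1)/\sqrt3$ form an orthonormal basis. Write
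$$\phi_e=\sum_{J\subseteq C-e}\hat\phi_e(J)\prod_{i\in J}\chi_i.$$
Given $R$, the $\chi_i$ are independent with means $\sigma_i/\sqrt3$. Therefore
$$X=\sum_{\emptyset\ne J\subseteq C}3^{(1-|J|)/2}\Bigl(\sum_{e\in J}\hat\phi_e(J-e)\Bigr)\prod_{i\in J}\sigma_i .$$
By Parseval, Cauchy–Schwarz and $|J|\,3^{1-|J|}\le1$,
$$\mathbb EX^2\le\sum_e\mathbb E\phi_e^2\le\sum_e\mathbb E\phi_e=4\,\mathbb E|S|\le2k.$$

Since $\sum_{e\in R}p_e(R)=2\,\mathbb E[\,|S|\mid R\,]\le k$, we have $\mathbb E[\,|V|\mid R\,]\le k+|X|$. Given $R$, the variance of $|V|$ is at most its mean. It follows that $\mathbb E(|V|-k)_+=O(\sqrt k)$.

Finally, $G$ is a uniform subset of $V$ of size $\min(k,|V|)$. Lemma 2.1(c) gives
$$F(V)\le\mathbb E[F(G)\mid V]+\frac{(|V|-k)_+}{k}\,\mathrm{OPT}.$$
Taking expectations and combining the three steps proves the lemma. □

**Proof of Lemma 6.2.** Index the coordinates by $y\in\{0,\dots,k-1\}$, and give coordinate $y$ the *layer* $s(y)=\lfloor y/r\rfloor$. Let $M=2^k\,k\,k!\,q^{k^2}$.

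Index the kernels by $u\in\{0,\dots,m-1\}$. In kernel $u$, item $(j,\ell)$ has *position* $y_0=(\ell+ur)\bmod k$, *level* $a=s(y_0)$, and vector
$$r\,\mathbf e_{y_0}+\sum_{y:\ s(y)<a}M^{a-s(y)}\,j^{\,y}\,\mathbf e_y .$$

*Part (i).* Order a complete family by position. Its matrix of vectors is $rI+J$, where each column of $J$ depends only on the level and vanishes at level 0. Thus $J$ has rank at most $m-1$.

By the Courant–Fischer theorem, the Gram matrix has at least $k-m+1$ eigenvalues of size at least $r^2$. Each kernel therefore contributes at least $k-m+1-k/r^2\ge k-m=(1-1/r)k$.

*Part (ii).* By monotonicity, we may assume that $S$ has exactly $k$ items from distinct families.

Fix a kernel. Sort the items by level, $a_1\ge\dots\ge a_k$, and let $V$ have their vectors as columns. Put
$$s_i=s(i-1),\qquad \omega_i=\sum_{l\le i}(a_l-s_l).$$
The differences $a_i-s_i$ are non-increasing integers. Let $t$ of them be positive and $t'$ of them be nonnegative. Then $\omega_i\le\omega_t-1$ for all $i>t'$.

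The entry of $V$ in coordinate $y$ and column $i$ has absolute value at most $q^kM^{a_i-s(y)}$. So every $i\times i$ minor has absolute value at most $k!\,q^{k^2}M^{\omega_i}$.

In the leading $t\times t$ submatrix, every level exceeds every layer. Its determinant is $M^{\omega_t}$ times a Vandermonde determinant of distinct integers. It therefore has absolute value at least $M^{\omega_t}$. For $t=0$, use the empty minor, which equals 1.

By Cauchy–Binet, the probability of exactly $i$ clicks is proportional to the sum of the squared $i\times i$ minors. There are at most $4^k$ minors in all, so
$$\Pr(|E|>t')\le\frac{4^k\,(k!\,q^{k^2})^2}{M^2}\le\frac1k.$$
Hence this kernel contributes at most $t'+1$.

It remains to sum $t'$ over the kernels. If $n_{\ge s}$ items have level at least $s$, then
$$t'=\sum_{s=0}^{m-1}\min\bigl(r,(n_{\ge s}-rs)_+\bigr).$$
Over all kernels, the terms with $s=0$ contribute $mr=k$.

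Assign item $(j,\ell)$ to the *group* $\lfloor\ell/r\rfloor\in\mathbb Z_m$. For $s\ge1$, the items of level at least $s$ in kernel $u$ are those whose groups lie in a cyclic interval $\mathcal I$ of length $m-s$. Each nonempty proper cyclic interval arises from exactly one pair $(u,s)$.

Let $n(\mathcal I)$ count the items of $S$ with groups in $\mathcal I$. The quantity $n(\mathcal I)-r(m-|\mathcal I|)$ changes sign when $\mathcal I$ is replaced by its complement, because $|S|=mr$. So each of the $m(m-1)/2$ complementary pairs contributes at most $r$. Altogether,
$$F(S)\le k+\frac{rm(m-1)}2+m=\left(\frac12+\frac1{2m}+\frac1k\right)mk.\qquad\square$$
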